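# EXISTENCE OF CONTROLS WITH A UNIQUE RESPONSE

Claude

*Autonomous unpublished manuscript*

Let $b(t,x)$ be a bounded Borel vector field on $[0,1]\times E_n$, Hölder continuous in $x$ with exponent $\alpha$, uniformly in $t$. A "control" $u$ may have many "responses" $x$, that is, solutions of

$$(1)\qquad x(t)=x_0+\int_0^t [\,b(s,x(s))+u(s)\,]\,ds .$$

Call $u$ "determinate" if it has only one. We show that the existence of determinate controls is governed by the exponent

$$\alpha_n=\frac{n-1}{2n}.$$

If $\alpha>\alpha_n$, every control-response pair with bounded control is a uniform limit of pairs with determinate controls. Moreover, for unrestricted controls in $L_p$, a free right end, and a continuous cost integrand of growth at most $p$ in $u$, the infimum of the cost over all pairs can be guaranteed within any $\varepsilon$ by choosing the control alone. If $n\ge2$ and $0<\alpha<\alpha_n$, there is a time-dependent divergence-free $b$ for which the responses to every bounded control, from every initial point, fill a set of positive volume at each positive time. For this $b$ and a suitable $p$, the conclusion about cost fails. The case $\alpha=\alpha_n$ is not decided.

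In Filippov's existence theorem [6], the differential equation is regular enough for the control to fix the response. Stoddart [17] needs only continuity in the state variable, and points out that the response may then be undetermined. His theorem thus produces an optimal *pair*. A controller, however, chooses only $u$. This raises the question whether the minimum over pairs can be enforced, even approximately, and indeed whether any control has a predictable effect.

Lavrentieff [13] showed that a continuous equation can lose uniqueness at every point. Orlicz [16] showed that uniqueness is generic when the whole right side may be perturbed. Perturbations by a function of $t$ alone are the subject of regularization by noise. Davie [4] treated Brownian paths, and Catellier and Gubinelli [2] treated fractional Brownian paths of index $H<1$ under the condition $\alpha>1-1/(2H)$. Galeati and Gubinelli [8] gave results for prevalent paths. Gerencsér [9] and Galeati and Gerencsér [7] reached indices $H>1$. Those paths have continuous derivatives, so [7] supplies bounded determinate controls for (1) when $\alpha>1/2$.

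In the other direction, Hess-Childs and Rowan [10] used random shears on many scales to obtain nonuniqueness below the threshold for noise. Colombo, Hess-Childs, and Rowan [3] study the uniqueness threshold for random fields. These works do not settle the question for controls, since a control may be chosen with full knowledge of $b$.

Here we find that this knowledge lowers the exponent from $1/2$ to $1/2-1/(2n)$, and no further. The positive results, Theorems 4 and 5, also allow the control to enter through a Lipschitz matrix with a bounded right inverse. The negative result is Theorem 7.

A rough count explains the exponent. Suppose that we wish to keep all responses inside a moving surface of radius $r$. The surface has about $(r/\lambda)^{n-1}$ modes of deformation of wavelength $\lambda$. A control of size $\lambda^\alpha(r/\lambda)^{(n-1)/2}$ can keep them all bounded. Alternatively, we can let the surface expand at speed $\lambda^{2\alpha}$, which is harmless if $\lambda^{2\alpha}\ll r$. One of these remedies is available for every $\lambda$ just when $\alpha>\alpha_n$.

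**2. Definitions.** We use the following data.

(2) The mapping $b:[0,1]\times E_n\to E_n$ is bounded and Borel, and $|b(t,x)-b(t,y)|\le H_0|x-y|^\alpha$, where $0<\alpha<1$.

(3) The $n\times m$ matrix $B(t,x)$ is bounded, Borel, and Lipschitz in $x$ uniformly in $t$; and $BB^{T}$ is uniformly positive definite.

A control is an integrable mapping $u:[0,1]\to E_m$. Its responses are the absolutely continuous solutions of

$$(4)\qquad x'=b(t,x)+B(t,x)u,\qquad x(0)=x_0 .$$

There is at least one, by Carathéodory's theorem. The cost of a pair and the "guaranteed cost" of a control are

$$\mathcal C(u,x)=\int_0^1 f_0(t,x,u)\,dt,\qquad \mathcal C^+(u)=\sup\{\mathcal C(u,x): x \text{ is a response to } u\}.$$

The letters $C,c$ denote positive constants which may change from line to line. The Lebesgue measure of $S$ is $|S|$. For a mapping $g$ on $E_n$, $\|g\|_k$ is the supremum of its partial derivatives of orders $0,\dots,k$.

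We shall quote these results.

(5) *Meyer's inequality* [15, §1.5]. Let $\xi$ be a standard Gaussian vector in a Euclidean space, and $F$ a compactly supported $C^1$ vector field there. For $1<p<\infty$, the $L_p$ norm of $\xi\cdot F(\xi)-\operatorname{div}F(\xi)$ is at most $C_p(\sup|F|+\sup|DF|_{HS})$. Here $HS$ denotes the Hilbert–Schmidt norm, and $C_p$ is independent of the dimension.

(6) *The Kolmogorov–Tikhomirov bound* [12]. A family of mappings which are supported in a fixed cube of $E_n$ and bounded in $\|\cdot\|_k$ has, for $0<\sigma<1$, a uniformly $\sigma$-dense subset with at most $\exp(C\sigma^{-n/k})$ members.

(7) *The Hoeffding and Berry–Esseen inequalities* [11], [5, Chapter XVI]. Let $S$ be a sum of $k$ independent centered variables, each bounded by $M$ in absolute value. Then $\Pr(|S|\ge t)\le2\exp(-t^2/(2kM^2))$. If $S$ has variance $v^2>0$, its distribution function differs from the centered normal one of that variance by at most $CM/v$.

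**3. A balancing theorem.** We first show how to hold many variables near zero by steering a few angles. In $E_N$, write $\|h\|=\max|h_i|$, and $|h|$ for the Euclidean norm. The two constructions below are related to the Gaussian-preserving walk of Liu, Sah, and Sawhney [14] and the self-balancing walk of Alweiss, Liu, and Sawhney [1]. Here the increments depend on the state, and the steering must have bounded speed.

**THEOREM 1.** *Let $d,n,K$ be positive integers, and let $L$ be sufficiently large in terms of them. Let $V$ be a subspace of $E_N$, where $N\le L^K$, and let $V_0$ be a subspace of codimension at most $n$ in $V$. Let $g,T>0$ and $gT\le L^K$.*

*Suppose that $F(t,\theta,h)\in V$ is defined for $0\le t\le T$, $\theta\in E_d$, and $h\in V$ with $\|h\|\le1$. Let it be Borel in $t$ and of period one in each $\theta_i$, with derivatives in $(\theta,h)$ up to order two which are bounded and continuous in $(\theta,h)$. Assume that*

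$$(8)\qquad \int_{[0,1]^d}F\,d\theta=0,\quad \|F\|\le g,\quad \|F(t,\theta,h)-F(t,\bar\theta,\bar h)\|\le g(|\theta-\bar\theta|+\|h-\bar h\|).$$

*Then there are Lipschitz functions $\theta(t),h(t)$ with*

$$(9)\qquad \theta(0)=0,\qquad h(0)\in V_0,\qquad \|h(t)\|\le 1/L,$$

*which satisfy almost everywhere whichever one of the following we choose:*

(a) $|\theta'|\le L^3g\sqrt N$ *and* $\|h'-F(t,\theta,h)\|\le gL^{-K}$;

(b) $|\theta'|\le M$ *and* $\|h'-F(t,\theta,h)\|\le L^4g^2/M$, *where $M>0$ is prescribed.*

*Proof.* Rescale time so that $g=1$, and put $F=0$ for $t>T$. Multiply $F$ by a smooth cutoff in $h$ which equals one for $\|h\|\le1/8$, is supported in $\|h\|<1$, and has Lipschitz constant $2$ for $\|\cdot\|$. Then $F$ is defined for all $h\in V$, with Lipschitz constant $3$ in $h$. The cutoff will be inactive on the functions finally chosen.

(a) Let $\mu$ be the product of Lebesgue measure on the torus $E_d/\mathbb Z^d$ and the centered Gaussian measure on $V$ with covariance $L^{-4}I$. Put

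$$\phi=L^4\,h\cdot F-\operatorname{div}_hF .$$

We have $|F|\le\sqrt N$. Each of the $N$ coordinates of $F$ has Euclidean gradient in $h$ at most $3$, so $|D_hF|_{HS}\le3\sqrt N$. Apply (5) to the field $L^2F(t,\theta,L^{-2}\xi)$. This gives $\|\phi\|_{L_p(\mu)}\le C_pL^2\sqrt N$ for each $t$.

Let $\phi_i$ be the mean of $\phi$ over $\theta_1,\dots,\theta_i$. Thus $\phi_0=\phi$, and $\phi_d=0$ by (8). Define

$$v_i=\int_0^{\theta_i}(\phi_{i-1}-\phi_i)\,d\theta_i .$$

Then $v$ is periodic, $\operatorname{div}_\theta v=\phi$, and $\|v\|_{L_p(\mu)}\le C_pL^2\sqrt N$. The product of $(v,F)$ with the density of $\mu$ has divergence zero. Hence the flow of

$$\theta'=v(t,\theta,h),\qquad h'=F(t,\theta,h)$$

preserves $\mu$. Start this flow at a random point with law $\mu$, taking $\theta(0)\in[-\frac12,\frac12]^d$.

Let $\Delta=L^{-2K-4}$, and take mesh points $t_j=j\Delta$ covering $[0,T]$. By invariance of $\mu$, each event $\|h(t_j)\|>1/(2L)$ has probability at most $2Ne^{-L^2/8}$. By the Minkowski and Markov inequalities, each event

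$$\int_{t_j}^{t_{j+1}}|\theta'|\,dt>\Delta L^3\sqrt N$$

has probability at most $C_pL^{-p}$.

Let $h^\perp$ be the component of $h(0)$ orthogonal to $V_0$. The event $|\theta(0)|\le\Delta$, $|h^\perp|\le\Delta$ has probability at least $c\Delta^{d+n}$. Fix $p$ large in terms of $d,n,K$. For large $L$, some trajectory has this last property and avoids all the preceding events.

For that trajectory, replace $h$ by $h-h^\perp$, and $\theta$ by the piecewise linear function with values $\theta(t_j)-\theta(0)$ at the mesh points. Since $\|h'\|\le1$, (9) holds. The new $\theta$ has speed at most $L^3\sqrt N$, and the error in the equation for $h$ is at most $4\Delta L^3\sqrt N\le L^{-K}$.

(b) If $M\le L^4$, take $\theta=0$, $h=0$. Otherwise put $\tau=\sqrt d/M\le L^{-2}$ and $\gamma=L^4\tau$. Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]^d$. Put $\theta(0)=0$, and $\theta'=U_j/\tau$ on $(j\tau,(j+1)\tau)$. For $t\ge2\tau$, the value $\theta(t)$ modulo one is uniform and independent of the path up to time $t-2\tau$.

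Solve

$$h'=F(t,\theta,h)-\gamma h,\qquad h(0)=0 .$$

Then $\gamma\|h\|\le1$, so $\|h'\|\le2$. Also $\|h\|\le1$, because of the cutoff.

Fix a coordinate $i$ and an even $p\ge4$, and let $q(t)=\mathbb E\,h_i(t)^p$. For $t\ge2\tau$, write $\bar h=h(t-2\tau)$. Independence and (8) give

$$\mathbb E\,[\bar h_i^{\,p-1}F_i(t,\theta(t),\bar h)]=0 .$$

Since $\|h(t)-\bar h\|\le4\tau$, it follows that

$$q'\le-p\gamma q+C_p\tau\,\mathbb E(|h_i|+\tau)^{p-2}\le\tau\left(-pL^4q+C_pq^{1-2/p}+C_pL^{4-2p}\right).$$

For $t\le2\tau$ we have $q\le(4\tau)^p$. Hence $q\le C_pL^{-2p}$ at all times, and $\Pr(|h_i(t)|>1/(2L))\le C_pL^{-p}$.

Take $p$ large, and sum over all $i$ and over a time mesh of spacing $1/(4L)$. We obtain a trajectory with $\|h\|\le1/L$ throughout. Its error is $\gamma\|h\|\le L^3\tau\le L^4/M$.

**4. Deformations of a sphere.** The spaces $V$ to which we shall apply Theorem 1 come from Whitney's device of patching Taylor polynomials [18]. For $R>0$, let

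$$\Sigma_R=\{y\in E_n:\ \big||y|-R\big|<3\}.$$

**THEOREM 2.** *Let $s$ be a positive integer and $\Lambda\ge1$. There is a space $V$ of smooth compactly supported mappings $E_n\to E_n$, linearly identified with a subspace of $E_N$, such that*

$$(10)\qquad N\le C\Lambda^n(1+R)^{n-1},\qquad \|h\|\le\|h\|_s\le C\|h\|,\qquad \|h\|_{s+2}\le C\Lambda^2\|h\| .$$

*There is also a linear operator $P$ into $V$, depending on finitely many values of derivatives of order less than $s$, such that*

$$(11)\qquad \|Pg\|\le C\|g\|_s,\qquad |Pg-g|+|D(Pg-g)|\le C\Lambda^{1-s}\|g\|_s\ \text{ on }\Sigma_R .$$

*The constants depend only on $n$ and $s$.*

*Proof.* Choose a smooth $\chi$ equal to one on $\Sigma_R$ and supported within distance one of it, with derivatives bounded independently of $R$. Choose a smooth $\psi$, supported in $(-1,1)^n$, whose integer translates sum to one. Let

$$Pg(y)=\sum_{z\in\mathbb Z^n}\psi(\Lambda y-z)\,T_z(y),$$

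where $T_z$ is the Taylor polynomial of $\chi g$ of degree $s-1$ at $z/\Lambda$. Taylor's theorem and Leibniz's rule give

$$|\partial^\beta(Pg-\chi g)|\le C\Lambda^{|\beta|-s}\|g\|_s\qquad(|\beta|\le s).$$

Let $V$ be spanned by the mappings $\psi(\Lambda y-z)q(y)$, where $z/\Lambda\in\operatorname{supp}\chi$ and $q$ is a vector polynomial of degree less than $s$. Their supports meet at most $C\Lambda^n(1+R)^{n-1}$ lattice cubes of side $1/\Lambda$.

Rescale any one of these cubes to $[0,1]^n$. Each component of $\partial^\beta h$, for $h\in V$ and $|\beta|\le s$, then belongs to one fixed finite-dimensional space of smooth functions. On that space the $C^2$ norm is equivalent to the maximum over a fixed finite set of points. Use all these sample values as the coordinates of $h$. This gives (10), and (11) follows from the preceding display.

**5. A confinement theorem.** We now construct the moving surface.

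**THEOREM 3.** *Assume (2) with $\alpha>\alpha_n$, and let $\varepsilon>0$. Let $\ell>0$ be sufficiently small in terms of $n,\alpha,H_0,\varepsilon$ only, and let $0<r<\ell$. Then there are a Lipschitz function $y$ and a bounded measurable function $v$ on $[0,\ell]$, with*

$$(12)\qquad y(0)=0,\qquad |y(t)|\le\varepsilon\ell,\qquad |v(t)+b(t,0)|\le\varepsilon,$$

*which have the following property. If $x$ is absolutely continuous, $|x(0)|\le r/2$, and*

$$(13)\qquad |x'-b(t,x)-v|\le \frac r{10\ell}\quad\text{at almost all times when } |x-y|\le3r,$$

*then $|x-y|\le3r$ on all of $[0,\ell]$.*

*Proof.* Put $a=\alpha-\alpha_n$ and $\delta=a/(n+20)$. Fix an integer $s=K\ge n/\delta+n+6$. Define

$$\ell_0=\ell,\qquad \ell_{j+1}=\ell_j^{1/(1-\delta)},\qquad \Lambda_j=\ell_j/\ell_{j+1}=\ell_{j+1}^{-\delta}.$$

Constants below depend only on $n,\alpha,H_0$. The symbol $o(1)$ refers to $\ell\to0$ and is uniform in $b$, $j$, and $r$. In particular, $\sum1/\Lambda_j=o(1)$.

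*Smoothing.* Let $d=n(2s+6)$, and divide the coordinates of $\theta\in E_d$ into $n$ equal groups. Let the $i$th component of $Z(\theta)\in E_n$ be the average of $\sin2\pi\theta_k$ over the $i$th group. For uniform $\theta$, these components are independent, with characteristic functions $O(|\xi|^{-s-3})$. Thus $Z$ has a compactly supported density of class $C^{s+1}$.

With independent copies $Z^{(i)}$ of $Z$, put

$$b_j(t,x)=\mathbb E\,b\Big(t,\ x+\sum_{i\ge j}\ell_iZ^{(i)}\Big).$$

The usual estimates for mollification give, for $1\le k\le s+1$,

$$(14)\qquad b_j(t,x)=\int_{[0,1]^d} b_{j+1}(t,x+\ell_jZ(\theta))\,d\theta,\qquad |b_j-b|\le C\ell_j^\alpha,\qquad |D^kb_j|\le C\ell_j^{\alpha-k}.$$

*The induction.* We construct paths $w_j(t)$ and smooth diffeomorphisms $\Psi_j(t,\cdot)$ of $E_n$, starting with $w_0=0$ and $\Psi_0(t,\zeta)=(1+t/\ell)\zeta$. They will satisfy

$$(15)\qquad |D\Psi_j-(1+t/\ell)I|\le\tfrac12,\qquad |D^k\Psi_j|\le\ell_j^{1-k}\quad(2\le k\le s+2).$$

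Write $X_j=w_j+\Psi_j$ and $R_j=\partial_t\Psi_j-b_j(t,X_j)$.

Suppose that stage $j$ has been reached. Put $\lambda=\ell_{j+1}$, $\Lambda=\Lambda_j$, and $L=\Lambda^3$. Define

$$G(t,\theta,\eta)=\lambda^{-1}D\Psi_j(t,\lambda\eta)^{-1}\Big[b_{j+1}\big(t,X_j(t,\lambda\eta)+\ell_jZ(\theta)\big)-b_j\big(t,X_j(t,\lambda\eta)\big)\Big].$$

By (14), $G$ has mean zero in $\theta$. The bracket is $O(\ell_j^\alpha)$. By (14) and (15), its derivatives in $\eta$ of orders $1,\dots,s+1$ are $O(\lambda^\alpha)$, and a derivative in $\theta$ costs a factor $\Lambda$ more than one in $\eta$. Thus, with norms taken in $\eta$,

$$\|G\|_{s+1}+\|D_\theta G\|_s\le C\Lambda\lambda^{\alpha-1}.$$

Take $V$ and $P$ from Theorem 2 with $R=r/\lambda$. Let $V_0$ consist of the members of $V$ which vanish at the origin, and set

$$F(t,\theta,h)=P\big[G(t,\theta,\cdot+h(\cdot))\big].$$

By (10), (11), and the chain rule, $F$ satisfies the hypotheses of Theorem 1 on $[0,\ell]$ with $g=\Lambda^2\lambda^{\alpha-1}$. Both $N$ and $g$ are at most $L^K$. Use alternative (a) if $r^n\le\lambda^{n-1}$. Otherwise use alternative (b), with $M=\Lambda^{-3}\lambda^{-1}$.

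From the resulting $\theta,h$, define

$$k_j(t,\zeta)=\lambda\,h(t)(\zeta/\lambda),\qquad \Psi_{j+1}(t,\zeta)=\Psi_j(t,\zeta+k_j(t,\zeta)),\qquad w_{j+1}=w_j+\ell_jZ(\theta).$$

By (9) and (10), $\|h\|_{s+2}\le C/\Lambda$. Hence $|k_j|\le\lambda$ and $|Dk_j|\le C/\Lambda_j$, so $\mathrm{id}+k_j$ is a diffeomorphism. Multiplying the derivatives of all these maps gives $D\Psi_{j+1}=(1+t/\ell)(I+o(1))$.

The derivatives of $\lambda^{-1}\Psi_j(t,\lambda\eta)$ of orders $2,\dots,s+2$ are at most $1/\Lambda$. After composition with $\mathrm{id}+h$, they are at most $C/\Lambda\le1$. Thus (15) holds at stage $j+1$.

*The errors.* Differentiating the definition of $\Psi_{j+1}$ gives

$$(16)\qquad R_{j+1}(t,\zeta)=R_j(t,\zeta+k_j)+e_j(t,\zeta),$$

where

$$e_j(t,\zeta)=\lambda\,D\Psi_j(t,\zeta+k_j)\,\big[h'-G(t,\theta,\cdot+h)\big](\zeta/\lambda).$$

By (10) and (11), the last bracket and its first derivatives are bounded on $\Sigma_{r/\lambda}$ by $C\|h'-F\|+C\Lambda^{1-s}g$. The second term is at most $\Lambda^{-2}$, by the choice of $s$.

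In case (a), the first term is also at most $\Lambda^{-2}$. Moreover $r/\lambda\le\lambda^{-1/n}$, so $\sqrt N\le C\Lambda^{n/2}\lambda^{-\alpha_n}$. Since $\lambda^a=\Lambda^{-n-20}$,

$$\ell_j|\theta'|\le\Lambda\lambda L^3g\sqrt N\le C\Lambda^{12+n/2}\lambda^a\le\Lambda^{-2}.$$

In case (b), $\ell_j|\theta'|\le\Lambda^{-2}$ by the choice of $M$. Here $\lambda<\lambda^{2\alpha_n}<r$, so

$$\lambda\|h'-F\|\le\lambda L^4g^2/M=\Lambda^{19}\lambda^{2\alpha}\le\Lambda^{19}\lambda^{2a}r\le\Lambda^{-2}r .$$

We have therefore proved that

$$(17)\qquad |w_{j+1}'-w_j'|\le1/\Lambda_j,$$

and that, on $\lambda\Sigma_{r/\lambda}$,

$$(18)\qquad |e_j|\le r/\Lambda_j\quad\text{if }\lambda<r,$$

$$(19)\qquad |e_j|+|De_j|\le1/\Lambda_j\quad\text{if }\lambda\ge r .$$

In the situation of (19), case (a) applies and $\lambda\Sigma_{r/\lambda}$ is a ball.

*The surface.* Stop at an index $J$ for which $\ell_J\le r/10$ and $|b-b_J|\le r$. Write $X=X_J$ and, suppressing $t$,

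$$Y_j=(\mathrm{id}+k_j)\circ\cdots\circ(\mathrm{id}+k_{J-1}),\qquad Y_J=\mathrm{id}.$$

Then $DY_j=I+o(1)$ and $|Y_j-\mathrm{id}|\le o(1)\ell_j$. By (16),

$$R_J=R_0\circ Y_0+\sum_{j<J}e_j\circ Y_{j+1},\qquad R_0(\zeta)=\zeta/\ell-b_0(t,(1+t/\ell)\zeta).$$

Define

$$y(t)=X(t,0),\qquad v=w_J'+R_0(Y_0(0))+\sum_{\ell_{j+1}\ge r}e_j(Y_{j+1}(0)).$$

The initial conditions in (9) give $y(0)=0$. The other statements in (12) follow from (14), (17), (19), and $|Y_0(0)|\le o(1)\ell$.

Consider the shell $r-\ell_J\le|\zeta|\le r$. For $\zeta$ in this shell, $Y_{j+1}(\zeta)$ lies in the set where (18) or (19) holds. Also,

$$R_0(Y_0(\zeta))-R_0(Y_0(0))=\zeta/\ell+o(1)\,r/\ell,$$

because $|Db_0|\le C\ell^{\alpha-1}$. Apply (18) to the terms with $\ell_{j+1}<r$, and (19) and the mean value theorem to the others. We obtain, on the shell and for almost every $t$,

$$(20)\qquad \big|\partial_tX-b(t,X)-v-\zeta/\ell\big|\le\frac r{10\ell}.$$

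Finally, write $x(t)=X(t,\zeta(t))$. Then $\zeta$ is absolutely continuous and $|\zeta(0)|<9r/10$. As long as $|\zeta|\le r$, we have $|x-y|\le3r$. The chain rule applies almost everywhere, since $X$ is a smooth function of $\zeta$ and finitely many Lipschitz functions of $t$. While $\zeta$ is in the shell, (13) and (20) give

$$|\ell\,DX\,\zeta'+\zeta|\le r/5 .$$

Since $DX=(1+t/\ell)(I+o(1))$, this implies $\zeta\cdot\zeta'<0$. Thus $\zeta$ cannot cross the shell.

**6. The existence theorem.**

**THEOREM 4.** *Assume (2) and (3), with $\alpha>\alpha_n$, and fix $x_0$. For every control-response pair $(u^*,x^*)$ of (4) and every $\varepsilon>0$, there is a determinate control $u$, with response $x$, such that*

$$(21)\qquad |u-u^*|\le\varepsilon(1+|u^*|)\ \text{ almost everywhere},\qquad \sup|x-x^*|\le\varepsilon .$$

*The determinate controls form a dense $G_\delta$ set in $L_\infty$, and likewise in the space of continuous controls.*

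*Proof.* Suppose first that $u^*$ is bounded and $\varepsilon<1$. We construct a control near $u^*$ whose responses are all near $x^*$ and arbitrarily near one another.

Take $\ell$ as in Theorem 3, with $1/\ell$ an integer. Put $t_i=i\ell$ and $r_i=6^ir$, where $6^{1/\ell}r<\ell$. We define $u$ and a path $z$, with $z(0)=x_0$, successively on the intervals $[t_i,t_{i+1}]$. On such an interval let

$$\xi(t)=x^*(t)+z(t_i)-x^*(t_i).$$

Apply Theorem 3, with time origin $t_i$ and radius $r_i$, to the field $b(t,\xi(t)+\cdot)$. With the resulting $y,v$, put

$$z=\xi+y,\qquad u=u^*+B^T(BB^T)^{-1}\big[(x^*)'+v-Bu^*\big],$$

where $B$ is evaluated at $(t,z(t))$. By (12), both $\xi$ and $z$ remain within $\varepsilon$ of $x^*$. The bracket equals

$$[b(t,x^*)-b(t,\xi)]+[b(t,\xi)+v]+[B(t,x^*)-B(t,z)]u^* .$$

Hence $|u-u^*|\le C\varepsilon^\alpha$, with $C$ independent of $\varepsilon$, $\ell$, and $r$.

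Every response $x$ to $u$ satisfies

$$(x-\xi)'-b(t,x)-v=[B(t,x)-B(t,z)]u .$$

When $|x-z|\le3r_i$, the right side is at most $Cr_i$. This is at most $r_i/(10\ell)$ if $\ell$ is small enough. Since $3r_i=r_{i+1}/2$, Theorem 3 applies to $x-\xi$ on each interval in turn. Thus every response is within $6^{1/\ell}r$ of $z$, and $r$ is at our disposal.

Let $O_k$ be the set of controls whose set of responses has uniform diameter less than $1/k$. If $u_i\to u$ in $L_1$, then, by Ascoli's theorem, any sequence of corresponding responses has a subsequence converging uniformly to a response to $u$. Hence $O_k$ is open in $L_1$. So is the set of controls all of whose responses lie in a given open ball about $x^*$.

The construction shows that the bounded members of $O_k$ are dense in $L_\infty$. If $u^*$ is continuous, we may mollify $u-u^*$ without leaving $O_k$, so density also holds among continuous controls. Baire's theorem gives the last assertion.

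The construction also shows that the bounded controls near $u^*$ with all responses near $x^*$ form a nonempty open set in $L_\infty$. That set contains a determinate control. This proves (21) for bounded $u^*$.

For general $u^*$, let $S=\int_0^1(1+|u^*|)\,dt$, and use $S^{-1}\int_0^t(1+|u^*|)$ as the new time. This multiplies the drift and the control by $S/(1+|u^*|)$. Conditions (2) and (3) persist, responses correspond one to one, and $u^*$ becomes bounded. The bounded case now gives (21).

**THEOREM 5.** *Assume (2) and (3), with $\alpha>\alpha_n$. Let $1\le p<\infty$, and let $f_0$ be continuous with $|f_0(t,x,u)|\le\phi(x)(1+|u|^p)$ for some continuous $\phi$. Then every pair $(u^*,x^*)$ with $u^*\in L_p$ is the limit, in $L_p$ for the controls and uniformly for the responses, of determinate pairs whose costs tend to $\mathcal C(u^*,x^*)$. In particular,*

$$\inf_{u\in L_p}\mathcal C^+(u)=\inf\{\mathcal C(u,x):u\in L_p,\ x\text{ a response to }u\}.$$

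*Proof.* Let $\varepsilon\to0$ in (21), and use dominated convergence with $|u|\le1+2|u^*|$.

The approximating sequence does not depend on $f_0$. Thus finitely many integral restraints $\int g_k\,dt\le c_k$, with continuous integrands of the same growth, can be met within any prescribed tolerance if $(u^*,x^*)$ meets them. The same is true of state and end conditions. If $u^*$ takes its values in a compact subset of the interior of a restraint set $U$, the approximating controls eventually take values in $U$.

**7. A stirring theorem.** In this section and the next, $n\ge2$ and $0<\alpha<\alpha_n$. Distances are measured in the maximum norm, and $\mathbb T=E_n/\mathbb Z^n$. Put

$$a=\alpha_n-\alpha,\qquad \delta=\frac a{4n+22},\qquad \beta=n-2\alpha-a=n-2\alpha_n+a .$$

Note that $\beta>1$. Let $1/\rho$ be a large power of two, and let $L=L(\rho)$ be the power of two with $\rho^{-\delta}/2<L\le\rho^{-\delta}$. Constants depend only on $n$ and $\alpha$.

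As in [10], we use random shearing. Ours is localized in space, so that the independence of distant regions can outweigh the number of possible controls. The dyadic estimate at the end of the proof is a form of Young's argument [19].

**THEOREM 6.** *Let $\rho$ be sufficiently small, and put $T=L^{15}\rho^{1-2\alpha}$ and $\rho'=\rho/L$. There is a smooth divergence-free field $\omega$ on $[0,T]\times\mathbb T$, vanishing near $t=0$ and $t=T$, with $|\omega|\le\rho^\alpha$ and with $\alpha$-Hölder constant at most one in $(t,x)$, which has the following property.*

*Let $w$ be any continuous path such that*

$$(22)\qquad |w(t)-w(t')|\le\rho L^{-4}\quad\text{for } |t-t'|\le\rho L^{-6}.$$

*Let $\Phi$ be the flow of $y'=\omega(t,y+w(t))$ from time $0$ to time $T$. Then there is a Borel set $E\subset\mathbb T$ with $|E|\le\rho^\beta$ such that, for $x\notin E$ and $-\rho\le q\le\rho$,*

$$(23)\qquad \big|\{y:\ |y-x|\le\rho',\ |\Phi(y)-x-q\mathbf e_1|\le\rho'\}\big|\ge c(\rho')^n/L .$$

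*Proof.* Put $\lambda=\rho L^4$, $\mu=\rho L^{-4}$, and $\tau=\rho L^{-6}$. Let $\sigma$ be the power of two in $(\rho^\alpha L^{-14}/2,\ \rho^\alpha L^{-14}]$, and let $N=L^{-8}\sigma^{-2}$. Then

$$L^{20}\le N\le4L^{20}\rho^{-2\alpha},\qquad N\tau\le T,\qquad \lambda\sigma\sqrt N=\rho .$$

Introduce "scaled" coordinates by dividing time by $\tau$, the first space coordinate by $\lambda$, and the other space coordinates by $\mu$. The torus then has large integer periods.

Choose a smooth $\psi$ supported in $(-3,3)^n$, with $\psi(y)=y_2$ on $[-2,2]^n$. Let $A=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$. Let $\chi$ be a smooth probability density supported in $(0,1)$. In scaled coordinates, our field is

$$\sigma\sum_{j=0}^{N-1}\sum_z\xi_{j,z}\,\chi(t-j)A(y-z).$$

Here $z$ runs over the integer points of the scaled torus, and the $\xi_{j,z}$ are independent symmetric signs.

In the original coordinates this field is divergence-free. Its size is at most $C\sigma L^{10}\le C\rho^\alpha L^{-4}$, and its Lipschitz constant in $(t,x)$ is at most $C\rho^\alpha L^{-4}/\tau$. Its Hölder constant is therefore at most $CL^{6\alpha-4}\le1$. It remains to choose the signs.

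*Reduction to finitely many cases.* In scaled coordinates, $w$ varies by at most one on $[j,j+1]$. Consider all mappings

$$W(y)=\int_0^1\chi(t)A(y+w(j+t))\,dt$$

which can arise. Each is supported in a cube of side $8$, and their derivatives of each order are uniformly bounded. For each such $W$ and each $y$, the first component of $W(y-z)$ equals one for some integer point $z$.

There are only polynomially many integer translations, in terms of $L$. Thus (6), with $k$ large, shows that this family has a $\sigma$-dense subset with at most $e^L$ members.

The scaled field and its space derivatives are $O(\sigma)$. Hence, for each $w$, the scaled positions $y^{(j)}$ of every trajectory at integer times satisfy

$$(24)\qquad y^{(j+1)}=y^{(j)}+f_j(y^{(j)})+O(\sigma^2),\qquad f_j(y)=\sigma\sum_z\xi_{j,z}W_j(y-z).$$

Here $(W_j)$ is one of at most $e^{LN}$ sequences from the dense subset, and depends only on $w$.

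*Good cubes.* Fix one such sequence. For a block $J$ of indices put $S_J=\sum_{j\in J}f_j$, and let $S$ be the sum over all indices. Divide the original torus into cubes $Q$ of side $\lambda$. Call $Q$ good if the following two conditions hold.

(25) For every dyadic block $J$, with $|J|$ elements, $|S_J|+|DS_J|\le L\sigma|J|^{1/2}$ on the scaled unit neighbourhood of $Q$.

(26) For each grid cube $Q'\subset Q$ of original side $\rho'/4$, and each multiple $q$ of $\rho'/4$ in $[-\rho,\rho]$, the inequality $|\lambda S^1-q|\le\rho'/4$ holds on a proportion at least $c_0/L$ of $Q'$. Here $S^1$ is the first component of $S$, and $c_0$ is a constant chosen below.

At a fixed point, each component of $S_J$ or $DS_J$ is a sum of at most $C|J|$ independent centered terms of size $C\sigma$. By (7), the probability of exceeding half the bound in (25) is at most $Ce^{-cL^2}$. The first and second derivatives of $S_J$ are at most $C\sigma N$, so it suffices to test a grid of spacing $1/N$. The numbers of grid points and blocks are polynomial in $L$. Thus (25) fails with probability at most $e^{-cL^2}$.

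At a fixed point, $\lambda S^1$ has variance between $\rho^2$ and $C\rho^2$, and its independent terms are at most $C\rho N^{-1/2}$. By the Berry–Esseen inequality, the inequality in (26) has probability at least $c/L-CN^{-1/2}\ge2c_0/L$.

Cut $Q'$, perpendicularly to the second axis, into $L^3/4$ slabs of scaled thickness one. Distinct slabs whose indices agree modulo $16$ involve disjoint sets of signs. Apply Hoeffding's inequality to the proportions in the slabs of each residue class. The probability that the proportion in $Q'$ is less than $c_0/L$ is at most $C\exp(-cL^3L^{-2})$. There are polynomially many pairs $(Q',q)$. Consequently

$$\Pr(Q\text{ is not good})\le e^{-cL}.$$

Colour the cubes $Q$ by their indices modulo $16$. Distinct cubes of one colour involve disjoint sets of signs. The probability that at least $2LN$ cubes of a given colour are not good is at most

$$(\lambda^{-n}e^{-cL})^{2LN}\le e^{-2LN}.$$

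There are $16^n$ colours and at most $e^{LN}$ sequences. We can therefore fix the signs so that, for every sequence, the union $E$ of the cubes which are not good satisfies

$$|E|\le CLN\lambda^n\le L^{4n+22}\rho^{n-2\alpha}\le\rho^\beta .$$

*Motion from a good cube.* Let $y^{(0)}$ lie in a good cube. For a dyadic block $J=[i,i')$, put

$$R_J=y^{(i')}-y^{(i)}-S_J(y^{(i)}).$$

We claim that

$$(27)\qquad |R_J|\le L^2\sigma^2|J|(1+\log_2|J|),$$

provided that the points $y^{(j)}$, $j\in J$, lie in the neighbourhood in (25). Since $L\sigma\sqrt N(1+\log_2N)\le1$, (27) implies $|y^{(i')}-y^{(i)}|\le2L\sigma|J|^{1/2}$.

For $|J|=1$, (27) follows from (24). If $J$ has halves $J_1=[i,k)$ and $J_2=[k,i')$, then

$$R_J=R_{J_1}+R_{J_2}+S_{J_2}(y^{(k)})-S_{J_2}(y^{(i)}).$$

By (25) and the claim for $J_1$, the last difference is at most $L^2\sigma^2|J|$. This proves (27) by induction.

If $y^{(0)},\dots,y^{(j-1)}$ lie in the neighbourhood, split $[0,j)$ into dyadic blocks of distinct sizes. This gives $|y^{(j)}-y^{(0)}|\le CL^{-3}<1$. Thus the proviso always holds, and

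$$|y^{(N)}-y^{(0)}-S(y^{(0)})|\le L^{-6}(1+\log_2N).$$

In the original coordinates, the displacement is therefore within $\rho'/4$ of $\lambda S^1\mathbf e_1$. Given $x\notin E$ and $q$, apply (26) to the cube $Q'$ containing $x$ and the multiple of $\rho'/4$ nearest to $q$. This gives (23).

**8. Nonexistence below the critical exponent.**

**THEOREM 7.** *Let $n\ge2$ and $0<\alpha<\alpha_n$. There are a finite $p>1$ and a field $b$ on $[0,1]\times E_n$, periodic and divergence-free in $x$ and $\alpha$-Hölder in $(t,x)$, such that system (1) has the following properties.*

(a) *For every $u\in L_p$, every $x_0$, and every $t\in(0,1]$, the values $x(t)$ of the responses form a set of positive measure. In particular, no bounded control is determinate.*

(b) *For $x_0=0$ and $f_0=|x|^2+|u|^p$, the minimum of $\mathcal C(u,x)$ over all pairs is zero, while $\inf_u\mathcal C^+(u)>0$.*

*Proof.* Take $\rho_0$ sufficiently small, and put $L_k=L(\rho_k)$ and $\rho_{k+1}=\rho_k/L_k$. Let $\omega_{k,i}$, of duration $T_k$, be the field of Theorem 6 for $\rho_k$, with $\mathbf e_i$ in place of $\mathbf e_1$.

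A "round of order $k$" consists of $n$ successive triples. The $i$th triple is a round of order $k+1$, then $\omega_{k,i}$, then another round of order $k+1$. This recursion places the fields on intervals with disjoint interiors, within an interval of length

$$D_k=n\sum_{j\ge k}(2n)^{j-k}T_j .$$

At the remaining times the field is zero. Since $T_{j+1}/T_j\le1/(4n)$ for small $\rho_0$, we have $T_k\le D_k\le2nT_k$. Throughout the round the field is bounded by $\rho_k^\alpha$.

For each $k\ge1$, place $\lceil C_1\rho_{k-1}^{2\alpha_n}/\rho_k\rceil$ successive rounds of order $k$ in $[2^{-k-2},2^{-k-1}]$. The constant $C_1$ depends only on $n$ and is fixed below. There is room for these rounds, since their total duration is at most

$$CL_k^{16}\rho_k^{2\alpha_n-2\alpha}\le\rho_k^{a}\le2^{-k-2}.$$

Put $b=0$ at all other times. Each constituent field has Hölder constant at most one and vanishes at the ends of its interval. Hence $b$ is $\alpha$-Hölder in $(t,x)$.

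Let $p=6+2/\delta$. Fix $u\in L_p$, and put $w(t)=\int_0^tu\,ds$. We have $(\rho_kL_k^{-6})^{-1/p}\le L_k$. By Hölder's inequality, (22) holds at order $k$ whenever $L_k\ge\|u\|_{L_p}$. Let $k_0\ge1$ be the first such index.

For $0<\eta<1$, call an absolutely continuous curve on $\mathbb T$ an $\eta$-trajectory if

$$|y'-b(t,y+w(t))|\le\eta\quad\text{almost everywhere}.$$

The relation of being joined by an $\eta$-trajectory over a given time interval is closed, so the sets below are measurable.

*The effect of one round.* Given a round of order $k$ and a vector $z$ with $|z|\le\rho_k$, consider the set of $x$ which cannot be joined to $x+z$ during that round. Let $e_k$ be the supremum of its measure over all such vectors and rounds, including rounds nested in others. For large $k$, straight motion is an $\eta$-trajectory, because $\rho_k/D_k+\rho_k^\alpha\to0$. Hence $e_k=0$ for large $k$.

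We claim that

$$(28)\qquad e_k\le n\big(\rho_k^\beta+CL_ke_{k+1}\big)\qquad(k\ge k_0).$$

Consider the $i$th triple, with its map $\Phi$ and exceptional set $E$. Let $|q|\le\rho_k$ and $\rho'=\rho_{k+1}$. Let $E'$ be the set of $x\notin E$ which cannot be joined to $x+q\mathbf e_i$ during the triple.

Take $x\in E'$ and $y$ in the set in (23). Either $x$ cannot be joined to $y$ during the first inner round, or $\Phi(y)$ cannot be joined to $x+q\mathbf e_i$ during the second. By Fubini's theorem, the pairs $(x,y)$ of the first kind have measure at most $(2\rho')^ne_{k+1}$. The same bound holds for the second kind, since $\Phi$ preserves measure. Thus (23) gives $|E'|\le CL_ke_{k+1}$. Adding the exceptional measures for the $n$ coordinate translations proves (28).

Since $\beta>1$ and $L_k\rho_{k+1}^\beta=L_k^{1-\beta}\rho_k^\beta$, downward induction in (28) gives

$$e_k\le2n\rho_k^\beta\qquad(k\ge k_0).$$

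This bound is independent of $\eta$.

*Growth of volume.* Let $k\ge k_0$, and let $S\subset\mathbb T$ have measure $m$, where $\rho_k^{n-1}\le m\le1/2$. The average of $|S\cap(S+z)|$ over a centered cube of volume $2m$ is at most $m/2$. Hence $|(S+z)\setminus S|\ge m/2$ for some $z$ with $|z|\le m^{1/n}$.

Divide $z$ into $\lceil m^{1/n}/\rho_k\rceil$ equal steps $z'$. Then $|z'|\le\rho_k$, and subadditivity gives

$$|(S+z')\setminus S|\ge\tfrac14\rho_km^{1-1/n}.$$

Use the translations $0$ and $z'$. The set reached from $S$ during a round of order $k$ has measure at least

$$(29)\qquad m+\tfrac14\rho_km^{1-1/n}-2e_k\ \ge\ m+\tfrac18\rho_km^{1-1/n}.$$

Here we used $\rho_km^{1-1/n}\ge\rho_k^{n-2\alpha_n}=\rho_k^{\beta-a}$. Thus the round increases the $n$th root of the measure by at least $\rho_k/C_1$, for a constant $C_1$ depending only on $n$. This fixes $C_1$.

Let $S_\eta(t)$ be the compact set reached from $x_0$ at time $t$ by $\eta$-trajectories. Its measure is nondecreasing in $t$. Indeed, mollification in space gives a smooth divergence-free field within $\eta$ of $b$, and the corresponding flow preserves measure and consists of $\eta$-trajectories.

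Since $2\alpha_n=(n-1)/n$, our choice of the number of rounds and (29) show that, for $k\ge k_0$,

$$|S_\eta(2^{-k-2})|\ge\rho_k^{n-1}\quad\text{implies}\quad|S_\eta(2^{-k-1})|\ge\rho_{k-1}^{n-1}.$$

For large $k$, $|b|\le\eta/2$ up to time $2^{-k-2}$, so $S_\eta(2^{-k-2})$ contains a cube of side $\eta2^{-k-2}$. The numbers $\rho_k$ decrease faster than any geometric sequence. Hence the hypothesis of the implication holds for all large $k$, and then, by induction, for all $k\ge k_0$.

Let $\eta\to0$. By Ascoli's theorem, $S_\eta(t)$ decreases to the set reached by solutions of $y'=b(t,y+w)$. These solutions, lifted to $E_n$, give the responses $x=y+w$. Therefore

$$(30)\qquad \big|\{x(t):x\text{ a response to }u\}\big|\ge\rho_{k-1}^{n-1}\qquad(k\ge k_0,\ t\ge2^{-k-1}).$$

This proves (a).

Finally, replace $b(t,x)$ by $b(t,x)-b(t,0)$. This amounts to shifting every control by a function bounded by one, so (a) persists. Now $(0,0)$ is a pair of cost zero.

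If $\|u\|_{L_p}>1$, every response has cost greater than one. Otherwise the shifted control has norm at most $2\le L_1$, and (30) applies with $k=1$. Two responses then differ by at least $\rho_0^{2\alpha_n}$ at time $1/4$. Their difference is constant afterwards, since $b=0$ there. At least one of them has

$$\int_0^1|x|^2\,dt\ge\tfrac3{16}\rho_0^{4\alpha_n}.$$

This proves (b).

The problem in (b) is linear in the control, with a convex integrand of superlinear growth. It thus belongs to the class covered by [17, Theorem 7]. Its optimal pair exists, but no control guarantees a cost near the minimum.

**9. Scope of the results.** Approximation in Theorem 5 cannot be replaced by attainment. Take $n=1$, $x_0=0$,

$$b(x)=\operatorname{sgn}(x)\min(|x|^\alpha,1),\qquad f_0=x^2+u^2 .$$

The only optimal pair is $(0,0)$, and the zero control has other responses.

Nor can a restraint $u\in U$ always be preserved when $u^*$ lies on the boundary of $U$. With the same $b$ and $U=[-1,0]$, every admissible control has a nonpositive response. The positive responses to $u^*=0$ are therefore not limits of responses to admissible determinate controls.

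For $n=1$, Theorem 4 covers every Hölder exponent. For $n=2$ and $n=3$, the dividing exponents are $1/4$ and $1/3$. We have not treated the dividing exponent itself. We also leave open whether Theorem 7 extends to all integrable controls, and whether the exponent is smaller for fields independent of $t$.
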